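\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{defn}[thm]{Definition}
\newcommand{\D}{\mathcal D}
\newcommand{\F}{\mathcal F}
\newcommand{\Ls}{\mathcal L}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{A Short Proof of the Sample Complexity Gap\\ for Robust Linear Classification on Separated Data}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit the sample complexity of adversarially robust classification on separated data in $\R^d$. Bhattacharjee, Jha and Chaudhuri showed that even when a perfectly robust linear classifier exists and the ratio of diameter to margin is constant, learning from $n$ samples can incur expected robust loss $\Omega(d/n)$, although the max margin algorithm has expected standard loss $O(1/n)$. We prove their lower bound in under a page, using distributions on $d+2$ points. The geometric input is that tilting a hyperplane by $\tau$ can raise $d$ margins by $\tau$ while lengthening its normal vector by only $O(\tau^2)$. One argument covers every norm, every learner (linear or not), and every diameter-to-margin ratio above $2$, which is the best possible threshold.
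\end{abstract}

\section{Introduction}

A robust classifier must label a test point correctly after an adversary has moved it by a distance of up to $r$. Does learning such a classifier take more data than learning an accurate one? Bhattacharjee, Jha and Chaudhuri \cite{BJC} showed that it does, even under two favorable assumptions: some linear classifier has robust loss zero, and the Euclidean margin of the data is a constant fraction of its diameter. The second assumption makes the standard sample complexity independent of the dimension $d$. Their main theorem says that the robust sample complexity still grows linearly with $d$, for every $\ell_p$ norm with $1<p\le\infty$.

Their proof builds a continuous family of distributions, puts a carefully tuned prior on it, and analyzes the posterior. In this work, we show that $d$ fair coins are enough. We fix $d$ points on a hyperplane and push each one off the hyperplane, to the side chosen by its coin, which also gives its label. The adversary can push each point back. A robust learner must therefore know the coin of every point, including the points it has never sampled. It remains only to check that a robust linear classifier exists, and a slight tilt of the hyperplane provides one.

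The resulting proof is self-contained and gives explicit constants. It also applies to arbitrary norms, including $\ell_1$, and to learners that output arbitrary classifiers.

\subsection{Related Work}

Gaps between robust and standard sample complexity were shown for Gaussian mixtures by Schmidt et al.\ \cite{Schmidt} and by Dan, Wei and Ravikumar \cite{Dan}. In those models the classes overlap. For separated data with a large margin, the only earlier proof we know of is that of \cite{BJC}, which we compare with ours in Section~\ref{sec:comparison}.

Cullina, Bhagoji and Mittal \cite{CBM} showed that halfspaces have adversarial VC dimension $d+1$. Their lower bound shatters a fixed set of widely spaced points, and does not keep the ratio of diameter to margin bounded. Li et al.\ \cite{Li} displace points to either side of a hyperplane according to their labels, as we do. Their goal is a lower bound on the size of robust neural networks, and their data need not admit a robust linear classifier.

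The probabilistic half of our proof is standard. Hiding independent labels on points of small mass is the method of Ehrenfeucht et al.\ \cite{EHKV}; see \cite{HLW} for expected loss. Its robust version, in which two oppositely labeled candidates share a perturbation, is the \emph{robust shattering} of Montasser, Hanneke and Srebro \cite{MHS}. Our contribution is the observation that, in any norm, halfspaces robustly shatter $d$ points using data whose diameter is barely more than twice its margin.

For upper bounds, Montasser \cite{Montasser} and Hanneke and Shaeiri \cite{HS} recently gave improper learners with robust loss $O(k/n)$ in the realizable case, for any class of VC dimension $k$. Halfspaces have $k=d+1$, so the lower bound proved here has the optimal order. We do not use these results.

\section{Preliminaries}

Examples are pairs $(x,y)\in\R^d\times\{\pm1\}$. Robustness is measured in an arbitrary fixed norm on $\R^d$, and $B(x,r)$ is the closed ball of that norm with center $x$ and radius $r$. Margins and diameters are measured in the Euclidean norm $\|\cdot\|_2$. The notions below are those of \cite{BJC}.

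\subsection{Standard and Robust Loss}

\begin{defn}
For a distribution $\D$ over examples, the \textbf{standard loss} and \textbf{robust loss} of a classifier $f:\R^d\to\{\pm1\}$ are
\[
\Ls(f,\D)=\Pr_{(x,y)\sim\D}[f(x)\ne y],\qquad
\Ls_r(f,\D)=\Pr_{(x,y)\sim\D}[f(x')\neq y\text{ for some }x'\in B(x,r)].
\]
\end{defn}

A learning algorithm $A$ maps a sample $S$ to a classifier $A_S$, which need not be linear. If $A$ is randomized, expectations are also taken over its randomness.

\subsection{Linear Classifiers and Separability}

The linear classifier $f_{w,b}$ outputs $+1$ if $\ip wx\ge b$ and $-1$ otherwise.

\begin{defn}
The \textbf{margin} $\gamma(\D)$ of a linearly separable distribution $\D$ is the largest $\gamma$ for which some $w,b$ with $\|w\|_2=1$ satisfy $y(\ip wx-b)\ge\gamma$ throughout the support of $\D$. Its \textbf{aspect ratio} is $\Delta(\D)/\gamma(\D)$, where $\Delta(\D)$ is the diameter of the set of points $x$ in the support.
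\end{defn}

\begin{defn}
We call $\D$ \textbf{linearly $r$-separable} if $\Ls_r(f_{w,b},\D)=0$ for some $w,b$.
\end{defn}

We write $M$ for the max margin algorithm (hard margin SVM). On a sample with only one label, $M$ predicts that label everywhere.

\section{Lower Bounds}

The theorem concerns the following family.

\begin{defn}
$\F_{r,\rho}$ consists of the linearly $r$-separable distributions over $\R^d\times\{\pm1\}$ whose aspect ratio is at most $\rho$.
\end{defn}

\begin{thm}\label{thm:main}
Let $d,n\ge1$, $r>0$ and $\rho>2$, and measure robustness in any norm on $\R^d$.
\begin{enumerate}
\item Every learning algorithm $A$ satisfies, for some $\D\in\F_{r,\rho}$,
\[
\E_{S\sim\D^n}[\Ls_r(A_S,\D)]\ \ge\ \frac{d}{2e(n+d)}\ \ge\ \frac1{4e}\min\Big\{1,\frac dn\Big\}.
\]
\item The max margin algorithm satisfies, for all $\D\in\F_{r,\rho}$,
\[
\E_{S\sim\D^n}[\Ls(M_S,\D)]\ \le\ \frac{\rho^2}{n+1}.
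\]
\end{enumerate}
\end{thm}

Taking $\rho>20$ and an $\ell_p$ norm with $p>1$ gives the main theorem of \cite{BJC} (Theorem~14 there). Its lower bound is written $cd/n$. For an absolute constant $c$, the truncation above is unavoidable, since no loss exceeds $1$.

Part 1 is the substance of the theorem, and we prove it in Appendix~\ref{app:lower}. Part 2 is classical, and \cite{BJC} quote it from Vapnik \cite{Vapnik}. We include a proof in Appendix~\ref{app:svm} so that neither part rests on a citation.

Solving both bounds for $n$ gives the worst-case sample complexities over the family.

\begin{cor}
Let $r>0$, $\rho>2$ and $0<\epsilon\le\frac1{4e}$. Guaranteeing expected robust loss at most $\epsilon$ on all of $\F_{r,\rho}$ requires $n\ge\frac{d}{4e\epsilon}$ samples. For expected standard loss at most $\epsilon$, any $n\ge\rho^2/\epsilon$ suffices.
\end{cor}

\subsection{Comparison with \cite{BJC}}\label{sec:comparison}

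\paragraph{Summary of their proof.} The hard distributions of \cite{BJC} are uniform on $d$ parallel segments, with a gap cut from each segment where an unknown hyperplane crosses it. The gaps are exactly as wide as robustness demands, so their width depends on the dual norm of the hyperplane's normal. To hold that width constant, the prior couples the crossing points in triples through implicitly defined Lipschitz functions. A convexity argument in several stages then bounds the robust loss of a linear classifier from below by its $\ell_1$ error in the crossing points. Finally, the posterior is shown to be uniform on a box, and the side lengths of the box are estimated. As written, the argument treats learners with linear output, and bounds the aspect ratio by $18\sqrt3$.

\paragraph{Comparison with our proof.} We keep two of their ideas: placing data on parallel lines, and averaging over a random distribution. However, we do not make the distribution determine its robust separator. A separator only has to exist, so there is no gap width to hold constant and no dual norm to compute. The robust loss is bounded by evaluating the learned classifier at $d$ fixed points, so the classifier needs no parametrization. The posterior calculation reduces to the fact that an unseen coin is still fair.

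\subsection{Intuition behind Theorem~\ref{thm:main}}

Take the Euclidean norm and $r=1$. Given signs $\sigma_i$, consider the examples
\[
(x_i,y_i)=(e_i+\sigma_ie_d,\ \sigma_i),\qquad 1\le i<d.
\]
Accuracy is trivial, since the last coordinate is the label. But the adversary can erase that coordinate, so a robust classifier must output $\sigma_i$ at $e_i$. The other examples say nothing about this sign.

A classifier that knows the signs can be both robust and linear. The tilted normal $w=e_d+\frac1d\sum_{i<d}\sigma_ie_i$ satisfies
\[
y_i\ip w{x_i}=1+\frac1d>\sqrt{1+\frac{d-1}{d^2}}=\|w\|_2,
\]
so no perturbation of length $1$ reaches its hyperplane.

\paragraph{General norms:} We replace $e_d$ by a perturbation $u$ of greatest Euclidean length. The adversary can still move by $\pm u$, which is all that the attack needs. It is also no stronger than the Euclidean adversary of radius $\|u\|_2$, which is all that the separator needs.

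\paragraph{The threshold $\rho>2$:} This condition cannot be weakened. Suppose $\D$ has both labels and aspect ratio at most $2$, and let the unit vector $w$ attain its margin $\gamma$. Any positive $x$ and negative $x'$ satisfy $2\gamma\le\ip w{x-x'}\le\|x-x'\|_2\le2\gamma$. Hence $x-x'=2\gamma w$, and each class is a single point. A learner can output a robust separator if it has seen both points, and the one observed label otherwise. If the points have masses $\theta$ and $1-\theta$, its expected robust loss is $\theta(1-\theta)^n+(1-\theta)\theta^n\le\frac2{n+1}$, whatever the dimension.

\begin{thebibliography}{99}
\small

\bibitem{BB} K.~P. Bennett and E.~J. Bredensteiner. Duality and geometry in SVM classifiers. \emph{ICML}, 2000.

\bibitem{BJC} R.~Bhattacharjee, S.~Jha and K.~Chaudhuri. Sample complexity of robust linear classification on separated data. \emph{ICML}, PMLR 139:884--893, 2021. arXiv:2012.10794.

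\bibitem{CBM} D.~Cullina, A.~N. Bhagoji and P.~Mittal. PAC-learning in the presence of evasion adversaries. arXiv:1806.01471, 2018.

\bibitem{Dan} C.~Dan, Y.~Wei and P.~Ravikumar. Sharp statistical guarantees for adversarially robust Gaussian classification. \emph{ICML}, 2020.

\bibitem{EHKV} A.~Ehrenfeucht, D.~Haussler, M.~Kearns and L.~Valiant. A general lower bound on the number of examples needed for learning. \emph{Information and Computation} 82, 1989.

\bibitem{HK} S.~Hanneke and A.~Kontorovich. Optimality of SVM: Novel proofs and tighter bounds. \emph{Theoretical Computer Science} 796, 2019.

\bibitem{HS} S.~Hanneke and A.~Shaeiri. Adversarially robust PAC learning with optimal VC rates. arXiv:2609.24260, 2026.

\bibitem{HLW} D.~Haussler, N.~Littlestone and M.~K. Warmuth. Predicting $\{0,1\}$-functions on randomly drawn points. \emph{Information and Computation} 115, 1994.

\bibitem{Li} B.~Li, J.~Jin, H.~Zhong, J.~E. Hopcroft and L.~Wang. Why robust generalization in deep learning is difficult: Perspective of expressive power. arXiv:2205.13863, 2022.

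\bibitem{Montasser} O.~Montasser. Bagging robustly learns VC classes with linear sample complexity. arXiv:2608.13514, 2026.

\bibitem{MHS} O.~Montasser, S.~Hanneke and N.~Srebro. VC classes are adversarially robustly learnable, but only improperly. \emph{COLT}, PMLR 99:2512--2530, 2019.

\bibitem{Schmidt} L.~Schmidt, S.~Santurkar, D.~Tsipras, K.~Talwar and A.~Madry. Adversarially robust generalization requires more data. \emph{NeurIPS}, 2018.

\bibitem{Vapnik} V.~Vapnik. \emph{Statistical Learning Theory}, Chapter 10. Wiley, 1998.

\bibitem{VC} V.~Vapnik and O.~Chapelle. Bounds on error expectation for support vector machines. \emph{Neural Computation} 12, 2000.

\end{thebibliography}

\appendix

\section{Proof of Theorem~\ref{thm:main}, Part 1}\label{app:lower}

We first construct a distribution $\D_\sigma\in\F_{r,\rho}$ for each $\sigma\in\{\pm1\}^d$, and then average the robust loss over $\sigma$.

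\subsection{Constructing $\D_\sigma$}

Let $u$ be a point of the compact set $B(0,r)$ with greatest Euclidean norm. Scaling the data and $r$ by a common factor changes neither losses nor aspect ratios, so we may assume $\|u\|_2=1$. Thus
\begin{equation}\label{eq:ball}
\pm u\in B(0,r)\subseteq\{x:\|x\|_2\le1\}.
\end{equation}
Put $R=\rho/2>1$. In the $(d-1)$-dimensional space $u^\perp$, fix affinely independent points $z_1,\dots,z_d$ with $\|z_i\|_2^2\le R^2-1$. (If $d=1$, then $z_1=0$.)

\begin{defn}
The distribution $\D_\sigma$ gives mass $\frac1{n+d}$ to each of the $d$ \textbf{light examples} $(z_i+\sigma_iu,\ \sigma_i)$. It splits the remaining mass equally between the two \textbf{anchors} $(Ru,+1)$ and $(-Ru,-1)$.
\end{defn}

\begin{lem}\label{lem:member}
$\D_\sigma\in\F_{r,\rho}$ for every $\sigma\in\{\pm1\}^d$.
\end{lem}

\begin{proof}
Every example in the support has $\|x\|_2\le R$ and $y\ip ux\ge1$. So the aspect ratio is at most $2R=\rho$.

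By affine independence, there are $v\in u^\perp$ and $b\in\R$ with $\ip v{z_i}-b=\sigma_i$ for all $i$. Choose $\tau>0$ so small that $\tau\|v\|_2^2\le2$ and $R-\tau|b|\ge1+\tau$, and let
\[
h(x)=\ip{u+\tau v}{x}-\tau b.
\]
Then $yh(x)=1+\tau$ at each light example, and $yh(x)\ge R-\tau|b|\ge1+\tau$ at each anchor. By \eqref{eq:ball} and Cauchy--Schwarz, a perturbation in $B(0,r)$ changes $h$ by at most
\[
\|u+\tau v\|_2=\sqrt{1+\tau^2\|v\|_2^2}\le\sqrt{1+2\tau}<1+\tau.
\]
Hence $f_{u+\tau v,\,\tau b}$ has robust loss $0$ on $\D_\sigma$.
\end{proof}

\subsection{Bounding the Expected Robust Loss}

By \eqref{eq:ball}, $z_i\in B(z_i+\sigma_iu,r)$. So every classifier $f$ satisfies
\begin{equation}\label{eq:loss}
\Ls_r(f,\D_\sigma)\ge\frac1{n+d}\sum_{i=1}^d\mathbf 1[f(z_i)\ne\sigma_i].
\end{equation}
Draw $\sigma$ uniformly, and then $S\sim\D_\sigma^n$. The masses of the $d+2$ examples do not depend on $\sigma$, so the indices of the sampled examples are independent of $\sigma$. The $i$th light example is missed with probability
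\[
\Big(1-\frac1{n+d}\Big)^n\ge\Big(1-\frac1{n+1}\Big)^n\ge\frac1e.
\]
On this event, $S$ is determined by the indices and by $(\sigma_j)_{j\ne i}$. Conditionally on it, $\sigma_i$ is therefore a fair coin independent of $A_S(z_i)$. This gives $\Pr[A_S(z_i)\ne\sigma_i]\ge\frac1{2e}$, and \eqref{eq:loss} yields
\[
\E_\sigma\,\E_{S\sim\D_\sigma^n}[\Ls_r(A_S,\D_\sigma)]\ge\frac d{2e(n+d)}.
\]
Some $\sigma$ attains at least the average, and $\D_\sigma\in\F_{r,\rho}$ by Lemma~\ref{lem:member}. \qed

\section{Proof of Theorem~\ref{thm:main}, Part 2}\label{app:svm}

This is the classical leave-one-out argument \cite{Vapnik,VC,HK}, written in terms of convex hulls \cite{BB}. Let $a^+,a^-$ be a closest pair of points in the convex hulls of the positive and negative sample points. Their perpendicular bisector separates the hulls with margin $\|a^+-a^-\|_2/2$, and every other hyperplane between $a^+$ and $a^-$ is closer to one of them. So this bisector is the decision boundary chosen by $M$.

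Draw $n+1$ examples from $\D$, and call $i$ a \emph{mistake} if $M$, trained on the other $n$, misclassifies $x_i$. By symmetry, the expected number of mistakes is $(n+1)\,\E[\Ls(M_S,\D)]$. We show that there are at most $\rho^2$ mistakes.

There are none if all labels agree, so assume that both labels occur. Let $C$ be the convex set of vectors $\sum_j\alpha_jy_jx_j$ whose weights $\alpha_j\ge0$ sum to $1$ on each class. Let $w$ be the shortest vector in $C$, and fix weights $\alpha_j$ representing it. These weights total $2$, so it suffices to prove that $\alpha_i\ge2/\rho^2$ for each mistake $i$.

This is clear if $\alpha_i=1$. Otherwise some $j\ne i$ in the same class has $\alpha_j>0$. We take that class to be positive, the other case being symmetric. Let $a^+,a^-$ be a closest pair for the sample without $i$. Write $w'=a^+-a^-$ and $\Delta=\Delta(\D)$, so that $2\gamma(\D)\le\|w'\|_2\le\Delta$.

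First, moving all the weight of $i$ to $j$ gives the vector $w+\alpha_i(x_j-x_i)$, which does not use example $i$. The two summands are orthogonal: if $\alpha_i>0$, weight can be moved between $i$ and $j$ in either direction, and $w$ is shortest. Therefore
\begin{equation}\label{eq:remove}
\|w'\|_2^2\le\|w\|_2^2+\alpha_i^2\Delta^2.
\end{equation}
Second, since $i$ is a mistake, $\ip{w'}{x_i-a^+}\le-\|w'\|_2^2/2$. Let $t=\|w'\|_2^2/(2\Delta^2)\le\frac12$. The vector $w'+t(x_i-a^+)$ lies in $C$, so
\begin{equation}\label{eq:add}
\|w\|_2^2\le\|w'\|_2^2-t\|w'\|_2^2+t^2\Delta^2=\|w'\|_2^2-t^2\Delta^2.
\end{equation}
Together, \eqref{eq:remove} and \eqref{eq:add} give $\alpha_i\ge t\ge2\gamma(\D)^2/\Delta^2\ge2/\rho^2$. \qed

\end{document}
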